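# TrustTable: Near-optimal Byzantine-robust Aggregation of Sub-Gaussian Updates for Every Trust Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every Byzantine-robust federated learning method assumes something about which data sources an attacker can reach. Optimal errors are known for a few simple assumptions, such as a bounded fraction of malicious clients or a perfectly clean root dataset. A real root dataset, however, comes from annotators and vendors who are trusted to different degrees and who fail in overlapping groups. The paper that introduced FLTrust left such poisoned and hierarchical roots of trust open.

In this work, we treat an arbitrary family of corruptible sets among $n$ sources and a full-knowledge attacker. We show that one quantity, the *trust width*, governs the best achievable error. When benign updates are unbiased and jointly sub-Gaussian, our rule *TrustTable* attains the trust width, and no rule does better by more than an absolute constant. Our main theorem extends the lower bound to independent Gaussian data. It loses a factor $O(\sqrt{\log n})$ in error and lets the attacker combine $O(\log n)$ corruptible sets. The attacker fixes these sets before the data are drawn and only poisons data. For trust assumptions given as a list of priced groups, one trust score per source, found by convex programming, is optimal up to polylogarithmic factors in error and attack budget. Our guarantees are statistical: TrustTable can take exponential time.

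## I. Introduction

In federated learning (FL) [1], a server trains a model from updates sent by clients, some of which may be malicious. Cao, Fang, Liu, and Gong [2] proposed FLTrust, in which the server anchors its trust in a small *root dataset*. Their analysis needs this dataset to be clean. They point out that an insider could poison it. They also pose two problems: design stronger attacks, and use a *hierarchical root of trust* whose parts are trusted to different degrees.

Both problems belong to one question. *Given what the service provider believes about who can be corrupted, how accurate can the global model be, and which defense and attack meet at that accuracy?* Such beliefs are rarely a single fraction. One compromised vendor spoils all its deliveries. A cross-checked batch is spoiled only if both of its annotators are bribed. Vendors, regions, and device types overlap.

Existing optimality results treat one assumption at a time. Their lower bounds typically follow Huber [3] and corrupt sources independently of each other. This is unavailable for a general assumption, because a random set of sources is usually not corruptible.

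**Our work:** We answer the question for all trust assumptions at once, for unbiased sub-Gaussian updates. Following Hirt and Maurer [4], we describe an assumption by the family $\mathcal A$ of sets that the attacker may corrupt. We write $\mathcal A^k$ for the unions of $k$ such sets. A *trust table* assigns to each corruptible set a weighted average that ignores this set. The *trust width* $\Phi(\mathcal A)$ is the expected error of the worst of these averages on clean Gaussian data, minimized over tables. It is the value of a convex program.

**Our aggregation rule attains the trust width:** TrustTable has expected error $O(\Phi(\mathcal A^2))$. This is optimal up to a constant for every $\mathcal A$, every dimension, and all dataset sizes, provided that benign noise may be any jointly sub-Gaussian noise.

**Our attack nearly matches it on independent data:** That lower bound uses noise correlated across sources. With independent Gaussian data, the server can also inspect variances, correlations, and every other nonlinear statistic, so it might do far better. Our main theorem rules this out, up to logarithmic factors in error and attack budget. An attacker who corrupts a set in $\mathcal A^{\lceil\log n\rceil}$ forces error $\Omega(\Phi(\mathcal A)/\sqrt{\log n})$ on every protocol.

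In summary, we make three contributions:

- We determine the minimax aggregation error under jointly sub-Gaussian noise for every trust structure, up to constants. We also give a training guarantee for smooth, strongly convex objectives (Theorems 1 and 2).
- We construct a data poisoning attack on independent Gaussian data that matches this error up to the logarithmic factors above (Theorem 3).
- We derive trust scores for hierarchical roots of trust and the error rate of cross-checked data, both optimal up to polylogarithmic factors (Theorems 4 and 5).

## II. Background and Related Work

### A. Trust Assumptions in Robust Learning

**A bounded fraction of malicious clients:** Suppose $n$ clients hold $m$ examples each and a small fraction $\epsilon$ is malicious. The optimal error for a Gaussian mean in $\mathbb R^d$ has order $\sqrt{d/(nm)}+\epsilon/\sqrt m$ [5], [6]. Ng, Berrett, and Yu [7] study batch contamination with unequal batch sizes and privacy constraints.

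**A clean root dataset:** FLTrust [2] and Bant [8] score clients against server data. Semi-verified learning [9], [10] gives dimension-free guarantees against a malicious majority when the trusted data are hidden from the attacker.

**Several levels of trust:** FoggyTrust [11] proposes a hierarchical architecture. The closest statistical work is by Chaudhuri, Li, and Courtade [12], who obtain minimax rates when each sample is corrupted independently with its own known probability. That model does not express joint or overlapping failures.

General families of corruptible sets are standard in secure computation [4]. We know of no earlier characterization of the statistical error for such families.

### B. Related Techniques

Comparing estimates on nested subsets of sources is a known device in secure state estimation [13], and it is related to resilience [14]. We borrow this device and optimize the weights.

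Mendelson, Paouris, and Vershynin [15] relate undetectable modifications of a Gaussian vector to a Gaussian width. Their lower bound requires a highly symmetric set of modifications. Our problem is different, and our lower bound needs no symmetry. Blanc and Valiant [16] compare adaptive and oblivious attackers who modify samples from one distribution.

Our attack uses the innovation process of filtering theory [17], which also underlies stochastic localization [18]. Repeating a second-moment argument for logarithmically many rounds follows the proofs of the spread lemma [19], [20].

## III. Problem Setup

There are $n\ge2$ *sources*. A source is a client or a part of the root dataset. Source $i$ has $N_i$ examples and empirical loss $f_i$. The population loss is $F$, defined on $\Theta\subset\mathbb R^d$. At the global model $w$, a benign source reports $g_i=\nabla f_i(w)$.

We put $N=\sum_iN_i$ and $s=(\sqrt{N_1},\dots,\sqrt{N_n})$. For $v\in\mathbb R^n$, the vector $v_T$ equals $v$ on $T$ and zero elsewhere. Norms are Euclidean, logarithms are natural, and $c,C$ denote positive absolute constants.

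**Attack model:** A *trust structure* $\mathcal A$ is a nonempty family of subsets of $[n]$ that is closed under taking subsets. As in [2], the attacker has full knowledge. It knows the distribution, all data, and the aggregation rule. It selects any $A\in\mathcal A$ and replaces the reports of the sources in $A$ arbitrarily.

**Defense goals:** In each iteration, the server should estimate $\nabla F(w)$ as accurately as $\mathcal A$ permits. Over the iterations, it should approach the minimizer $w^*$ of $F$ on $\Theta$.

**Defender's knowledge and capability:** The server knows $\mathcal A$ and the sizes $N_i$, but not $A$. No source needs to be incorruptible.

## IV. Our TrustTable

### A. Overview of TrustTable

Before training, the server prepares one weighted average for every set that it might need to ignore. In each iteration, it looks for a set whose removal makes the average stable under the removal of any second set. The corrupted set has this property, and every set with this property gives an accurate answer.

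### B. Our Aggregation Rule

**Trust table and trust width:** A trust table for a structure $\mathcal B$ assigns to each $B\in\mathcal B$ a probability vector $\lambda^B$ on $[n]$ that vanishes on $B$. Let $Z_1,\dots,Z_n$ be independent $\mathcal N(0,I_d)$ vectors. We define

$$
\Phi(\mathcal B)=\min_{(\lambda^B)}\ \mathbb E\max_{B\in\mathcal B}\Big\|\sum_{i=1}^n\frac{\lambda_i^B}{\sqrt{N_i}}Z_i\Big\|, \tag{1}
$$

with $\Phi(\mathcal B)=\infty$ if $[n]\in\mathcal B$.

**Aggregating the updates:** The server fixes an optimal table for $\mathcal A^2$ and writes $g^B=\sum_i\lambda_i^Bg_i$. It outputs

$$
\hat g=g^{\hat A},\qquad \hat A\in\arg\min_{A\in\mathcal A}\ \max_{A'\in\mathcal A}\|g^{A\cup A'}-g^A\|. \tag{2}
$$

### C. Complete TrustTable Algorithm

Each iteration has three steps. In Step I, the server broadcasts $w^t$. In Step II, the sources report their gradients. In Step III, the server computes $\hat g$ by (2) and lets $w^{t+1}$ be the projection of $w^t-\hat g/L$ onto $\Theta$, where $L$ is the smoothness constant below.

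### D. Formal Security Analysis

**Assumption 1.** For every $w\in\Theta$, every unit vector $v\in\mathbb R^d$, and every $u\in\mathbb R^n$,

$$
\mathbb E\exp\Big(\sum_iu_i\sqrt{N_i}\,\langle\nabla f_i(w)-\nabla F(w),v\rangle\Big)\le e^{\sigma^2\|u\|^2/2}.
$$

This holds for independent examples with unbiased $\sigma$-sub-Gaussian gradients. It also allows dependence between sources.

**Assumption 2.** The set $\Theta$ is compact and convex with diameter $D$. The gradients $\nabla f_i$ and $\nabla F$ are $L$-Lipschitz. The function $F$ is twice continuously differentiable, with $\gamma I\preceq\nabla^2F\preceq LI$ on $\Theta$ for some $\gamma>0$.

**Theorem 1.** *Suppose Assumption 1 holds and $\Phi(\mathcal A^2)<\infty$.*

*(a) At any fixed $w$ and under any attack, $\mathbb E\|\hat g-\nabla F(w)\|\le C\sigma\Phi(\mathcal A^2)$.*

*(b) If Assumption 2 also holds, then with probability at least $1-\delta$, for all $t$,*

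$$
\|w^t-w^*\|\le\Big(1-\frac\gamma L\Big)^tD+\frac{C\sigma\Phi(\mathcal A^2)}{\gamma}\sqrt{\log\Big(2+\frac{LD\sqrt N}{\sigma}\Big)+\frac{\log(1/\delta)}d}.
$$

*The attacker may choose a new set in every iteration.*

Let $R_{\rm sub}(\mathcal A)$ be the minimax expected error for estimating $\mu=\nabla F(w)$ from one round of reports. The worst case is over $\mu\in\mathbb R^d$, all attacks, and all noise distributions that satisfy Assumption 1 with $\sigma=1$.

**Theorem 2.** *For every trust structure, dimension, and choice of dataset sizes,*

$$
c\,\Phi(\mathcal A^2)\le R_{\rm sub}(\mathcal A)\le C\,\Phi(\mathcal A^2).
$$

*Proofs.* See Appendices A and B.

## V. Adaptive Attacks

We now give the server the most favorable data. Source $i$ holds $N_i$ examples from $\mathcal N(\mu,I_d)$, and all examples are independent. The loss on an example $x$ is $\|w-x\|^2/2$, so learning means estimating $\mu$.

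We also weaken the attacker. It commits to a possibly random set in $\mathcal A$ before the data are drawn. It then sees $\mu$ and the data, and edits the datasets in its set. The server may read all the resulting datasets. This covers every interactive protocol, since the corrupted sources can run the protocol faithfully on their poisoned data.

Let $R_{\rm iid}(\mathcal A)$ be the minimax expected error in this setting. The local means satisfy Assumption 1, so $R_{\rm iid}\le R_{\rm sub}$.

**Theorem 3.** *For every trust structure, dimension, choice of dataset sizes, and integer $k\ge1$,*

$$
R_{\rm iid}(\mathcal A^k)\ge\frac{c\,\Phi(\mathcal A)}{n^{1/(k+1)}\sqrt{\log(2n)}}.
$$

*In particular, with $k=\lceil\log n\rceil$,*

$$
c\,R_{\rm iid}(\mathcal A)\le\Phi(\mathcal A^2)\le C\sqrt{\log(2n)}\;R_{\rm iid}(\mathcal A^{2k}).
$$

*Proof.* See Appendix C.

### A. Attack Framework

Fix $0<\theta<\Phi(\mathcal A)/3$ and let $z=\theta s$. A mean of size $\theta$ leaves the signal $z$ in the standardized local means. Duality for (1) gives a finitely valued random triple $(a,x,y)$ of vectors in $\mathbb R^n$ such that

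$$
\begin{gathered}
z=a+x+y,\qquad a\ge0,\qquad \operatorname{supp}(a)\in\mathcal A,\\
\|y\|\le\sqrt d,\qquad\|x\|\le2\sqrt n,\qquad \mathbb Ee^{\langle v,x\rangle}\le4e^{\|v\|^2/2}\ \text{ for all }v.
\end{gathered} \tag{3}
$$

Subtracting $a$ turns the signal into something that looks like noise to linear tests. A nonlinear test may still detect the change and locate $a$.

The attacker therefore simulates a Bayesian observer who watches $a$ through noise. While the observer's estimate of $a_i$ is large, the attacker can move source $i$ by an exact amount and keep its noise exactly Gaussian. The key step, Lemma 2, uses the nonnegativity of $a$ to show that most of these estimates stay large for a time of order $1/\log n$. The remaining sources are handled with a fresh copy of $a$.

### B. Our Attack on Every Protocol

Set

$$
\eta=\frac{n^{-1/(k+1)}}{128},\qquad\Lambda=\log(2n),\qquad\tau=\frac{\eta^2}{16\Lambda},\qquad\kappa=\frac{\sqrt\tau}2.
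$$

The hard means are $\mu=\vartheta e$, where $\vartheta=\kappa\theta/\sqrt2$ and $e\in\{\pm d^{-1/2}\}^d$.

**Choosing the sources:** Draw independent copies $a^1,\dots,a^k$ of $a$. Corrupt the union of their supports.

**Simulating the observer:** Let $W$ be an independent standard Brownian motion in $\mathbb R^n$. Define $dY=h(t)\,dt+dW$ over $k+1$ rounds, each of duration $\tau$, and let $b(t)=\mathbb E[h(t)\mid Y_{\le t}]$. The drift $h$ is defined as follows, starting from $T_1=[n]$.

- If $\ell\le k$ and $\|z_{T_\ell}\|\ge3\sqrt d/\eta$, round $\ell$ has drift $a^\ell_{T_\ell}$. The set $T_{\ell+1}$ consists of those $i\in T_\ell$ for which $b_i(t)<z_i/2$ at some time in the round.
- Otherwise, round $\ell$ has zero drift and $T_{\ell+1}=T_\ell$.

**Steering the sources:** During the first $k$ rounds, source $i$ is *active* when $b_i(t)\ge z_i/2$ and its total active time so far is less than $\tau$. Put $u_i(t)=z_i/(2b_i(t))$ when $i$ is active, and $u_i(t)=0$ otherwise. Over these rounds $\int u_i^2\le\tau$. In the last round, let $u_i$ be the nonnegative constant that brings $\int u_i^2$ to exactly $\tau$. Define

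$$
G_i=\frac1{\sqrt\tau}\int u_i\,dW_i,\qquad\alpha_i=\frac1{\sqrt\tau}\int u_ih_i\,dt. \tag{4}
$$

The vector $\alpha$ vanishes outside the corrupted set.

**Poisoning the data:** Let $V_i=s_i\langle\bar x_i,e\rangle$, where $\bar x_i$ is the clean mean of source $i$. Let $G''$ be a further independent $\mathcal N(0,I_n)$ vector. The attacker samples $\alpha$ from its conditional distribution given $a^1,\dots,a^k$ and given

$$
(\kappa z-G+G'')/\sqrt2=V. \tag{5}
$$

It subtracts $\alpha_ie/(\sqrt2s_i)$ from every example of source $i$.

## VI. Evaluation

Our evaluation is analytical. We estimate the trust width for two kinds of root of trust.

### A. Hierarchical Roots of Trust

Let $S_1,\dots,S_M\subset[n]$ be groups of sources, which may be nested or overlapping. Group $j$ has a price $\rho_j\in(0,1]$ that expresses how much it is trusted. Let $\mathcal A$ consist of all sets covered by groups of total price at most $1$. For a probability vector $\lambda$ of *trust scores*, write $\lambda(S)=\sum_{i\in S}\lambda_i$. Consider the second-order cone program

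$$
\Psi=\min_{\lambda:\ \lambda(S_j)\le\rho_j/4\ \forall j}\ \sqrt{d\sum_i\frac{\lambda_i^2}{N_i}}+\max_j\frac1{\rho_j}\sqrt{\sum_{i\in S_j}\frac{\lambda_i^2}{N_i}}, \tag{6}
$$

with $\Psi=\infty$ if it is infeasible.

**Theorem 4.** *There is an integer $K\le C\log(2n)$ such that*

$$
\frac{c\,\Phi(\mathcal A^2)}{\sqrt{\log(2M)}}\le\Psi\le3\,\Phi(\mathcal A^K).
$$

*When $\Psi$ is finite, the first inequality is achieved by a table that takes optimal scores from (6), deletes the suspected groups, and renormalizes.*

*Proof.* See Appendix D.

Thus one score per source gives error $O(\Psi\sqrt{\log(2M)})$. By Theorem 3, an attacker with budget $O(\log^2n)$ forces error $\Omega(\Psi/\sqrt{\log n})$ on every protocol, even with independent Gaussian data.

For instance, take an incorruptible root with $N_0$ examples and $n'$ clients with $m$ examples each. Give each client the price $1/(\epsilon n')$, where $1/n'\le\epsilon\le1/4$. Then $\Psi$ has order

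$$
\min\Big\{\sqrt{d/N_0},\ \sqrt{d/(n'm)}+\epsilon/\sqrt m\Big\}.
$$

### B. Cross-checked Data

Two teams have $H$ annotators each. Every pair of annotators from different teams prepares one batch of $m$ examples, so $n=H^2$. The attacker bribes $t$ annotators in each team and controls a batch only if it bribed both annotators. Call this structure $\mathcal A_t$, and let $\epsilon=t/H$.

**Theorem 5.** *For $1\le t\le H/4$, both $R_{\rm iid}(\mathcal A_t)$ and $R_{\rm sub}(\mathcal A_t)$ equal*

$$
\sqrt{\frac d{nm}}+\frac{\epsilon^{3/2}}{\sqrt{Hm}}
$$

*up to factors polylogarithmic in $H$.*

*Proof.* See Appendix E.

Here the upper and lower bounds concern the same attack budget. Treating the threat as a fraction $\epsilon^2$ of bad batches gives the second term $\epsilon^2/\sqrt m$. Treating it as a fraction $\epsilon$ of bad annotators gives $\epsilon/\sqrt{Hm}$. The true term improves on these by factors $\sqrt t$ and $1/\sqrt\epsilon$, respectively.

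## VII. Discussion and Limitations

**Logarithmic factors:** Theorem 2 is false with $R_{\rm iid}$ in place of $R_{\rm sub}$. Take $d=1$ and $N_i=1$, and allow any $\lfloor n^{3/4}\rfloor$ corruptions. The trust width has order $n^{-1/4}\sqrt{\log n}$, while the median has error $O(n^{-1/4})$. We do not know whether the unions in Theorem 3 are necessary. They matter for structures whose width jumps when a few corruptible sets are combined.

**Secret root dataset:** The attack in Section V does not depend on the data of sources that belong to no corruptible set. Theorem 3 therefore holds even if those sources are hidden. This is consistent with [9], [10], because there a union of two corruptible sets already covers all clients.

**Noise and computation:** Assumption 1 excludes heavy tails and systematically biased sources. The rule (2) searches over $\mathcal A$, and we do not claim that the attack is efficient. Our lower bounds use a quadratic loss, so they do not address the dependence on the condition number.

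## VIII. Conclusion and Future Work

The trust width determines the best error under every trust structure. It does so up to constants for jointly sub-Gaussian updates, and up to logarithmic factors in error and attack budget for independent Gaussian data. Two open problems are 1) removing the unions from Theorem 3 and 2) finding polynomial-time aggregation rules for the structures of Theorem 4.

## Appendix

Throughout, $\xi\sim\mathcal N(0,I_n)$. We identify a probability vector $\lambda$ with $p=(\lambda_i/s_i)_i$, so that $p\ge0$ and $\langle p,s\rangle=1$. Besides Sion's minimax theorem, we use the following published facts. In them, $P\subset\mathbb R^n$ is finite.

**(F1) Sudakov–Fernique and Sudakov inequalities** [21, Ch. 7]. The expected maximum of a centered Gaussian process does not increase when all its $L^2$ increments decrease. If the points of $P$ are $\varepsilon$-separated, then $\mathbb E\max_P\langle p,\xi\rangle\ge c\varepsilon\sqrt{\log|P|}$.

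**(F2) Talagrand's comparison inequality** [21, Sec. 8.6]. Suppose $\mathbb Ee^{\langle v,X\rangle}\le e^{\|v\|^2/2}$ for all $v$. Then, with probability at least $1-2e^{-u}$,

$$
\max_P|\langle p,X\rangle|\le C\big(\mathbb E\max_P|\langle p,\xi\rangle|+\sqrt u\max_P\|p\|\big).
$$

**(F3) Innovations** [17, Ch. 7]. Let $dY=h\,dt+dW$, where $h$ is bounded and adapted to a filtration in which $W$ is a Brownian motion. Let $b(t)=\mathbb E[h(t)\mid Y_{\le t}]$. Then $\widehat W=Y-\int b\,dt$ is a Brownian motion in the filtration of $Y$. The Kullback–Leibler (KL) divergence of the law of $Y$ from Brownian motion with constant drift $z$ is $\frac12\int\mathbb E\|b-z\|^2dt$.

For unit vectors $v,v'$, we have $\|pv^\top-p'v'^\top\|_F^2=\|p-p'\|^2+\langle p,p'\rangle\|v-v'\|^2$. Hence (F1) gives Chevet's inequality

$$
\mathbb E\max_P\Big\|\sum_ip_iZ_i\Big\|\le\mathbb E\max_P\langle p,\xi\rangle+\sqrt d\max_P\|p\|. \tag{7}
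$$

Conversely, a table with value $\Phi$ in (1) satisfies

$$
\mathbb E\max_B|\langle p^B,\xi\rangle|\le\Phi,\qquad\sqrt{d/N}\le\sqrt d\,\|p^B\|\le2\Phi. \tag{8}
$$

The first bound keeps one coordinate of each $Z_i$. The others use $\langle p^B,s\rangle=1$ and $\mathbb E\|Z_1\|\ge\sqrt d/2$.

### A. Proof of Theorem 1

Write $\Phi=\Phi(\mathcal A^2)$ and

$$
E(w)=\max_{B\in\mathcal A^2}\Big\|\sum_i\lambda^B_i\big(\nabla f_i(w)-\nabla F(w)\big)\Big\|.
$$

Let $A$ be the corrupted set. Every $g^{A\cup A'}$, including $g^A$, uses only benign reports and is within $E(w)$ of $\nabla F(w)$. So the minimum in (2) is at most $2E(w)$. In particular $\|g^{\hat A}-g^{\hat A\cup A}\|\le2E(w)$, which gives

$$
\|\hat g-\nabla F(w)\|\le3E(w).
$$

Apply (F2) and (8) in each direction of a $\frac12$-net of the unit sphere with at most $5^d$ points. For fixed $w$ we obtain

$$
\Pr\big\{E(w)>C\sigma\Phi\,(1+\sqrt{u/d})\big\}\le e^{-u}. \tag{9}
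$$

Integrating over $u$ proves (a).

For (b), cover $\Theta$ by at most $(1+2LD\sqrt N/\sigma)^d$ balls of radius $\sigma/(L\sqrt N)$ centered in $\Theta$. The function $E$ is $2L$-Lipschitz, and $2\sigma/\sqrt N\le4\sigma\Phi$ by (8). A union bound in (9) shows that, with probability at least $1-\delta$,

$$
3\sup_\Theta E\le\Delta:=C\sigma\Phi\sqrt{\log(2+LD\sqrt N/\sigma)+\log(1/\delta)/d}.
$$

The exact projected gradient step fixes $w^*$ and contracts distances by $1-\gamma/L$. Thus $\|w^{t+1}-w^*\|\le(1-\gamma/L)\|w^t-w^*\|+\Delta/L$, and (b) follows by induction. ∎

The same proof applies to any table, with its value in (1) in place of $\Phi$.

### B. Proof of Theorem 2

**Lemma 1.** *Let $\mathcal B$ be a trust structure, $0<\theta<\Phi(\mathcal B)/3$, and $z=\theta s$. Then some finitely valued triple $(a,x,y)$ satisfies (3) with $\mathcal B$ in place of $\mathcal A$.*

*Proof.* For $B\in\mathcal B$, let $p^B$ range over the cone $\mathcal C_B=\{p:p_i\le0\text{ for all }i\in B\}$. Put

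$$
\psi_B=\langle p^B,\xi-z\rangle+\sqrt d\,\|p^B\|.
$$

We claim that $\mathbb E(1+\max_B\psi_B)^+\ge\frac12$ for every choice of the vectors $p^B$.

Suppose not. Then with probability greater than $\frac12$, all $\psi_B$ are negative. For each $B$, this event meets the event $\langle p^B,\xi\rangle\ge0$, so $\sqrt d\|p^B\|<\langle p^B,z\rangle$. Rescale each vector so that $\langle p^B,s\rangle=1$, which preserves the signs of the $\psi_B$. Then $\|p^B\|\le\theta/\sqrt d$.

The variable $X=\max(0,\max_B\langle p^B,\xi\rangle)$ has a median at most $\theta$. Its variance is at most $\theta^2$ by the Gaussian Poincaré inequality. Therefore $\mathbb EX\le2\theta$.

Replace each $p^B$ by its coordinatewise positive part. This map is a contraction fixing $0$, so by (F1) neither $\mathbb EX$ nor the norms increase. The new vectors vanish on $B$ and have $\langle p^B,s\rangle\ge1$. Dividing by this inner product again increases neither quantity, and it produces a trust table. By (7), $\Phi(\mathcal B)\le3\theta$. This contradiction proves the claim.

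Now let $(q_B)$ range over nonnegative measurable functions of $\xi$ with $\sum_Bq_B\le1$. The expression $\mathbb E\sum_Bq_B(1+\psi_B)$ is convex in $(p^B)$. It is linear in the finitely many quantities $\pi_B=\mathbb Eq_B$ and $\mathbb E[q_B\xi]$, whose joint range is convex and, by weak-* compactness, compact. Its maximum over $(q_B)$ is $\mathbb E(1+\max_B\psi_B)^+$.

By the minimax theorem, one choice of $(q_B)$ makes the expression at least $\frac12$ for all $(p^B)$. Taking all $p^B=0$ gives $\sum_B\pi_B\ge\frac12$. For $\pi_B>0$, put $x^B=\mathbb E[q_B\xi]/\pi_B$. Scaling a single $p^B$ to infinity gives

$$
\langle p,z-x^B\rangle\le\sqrt d\,\|p\|\quad\text{for all }p\in\mathcal C_B. \tag{10}
$$

Let $a^B$ be the positive part of $z-x^B$ on $B$ and zero elsewhere. Let $y^B=z-x^B-a^B$. Then $y^B\in\mathcal C_B$ and $y^B\perp a^B$. Taking $p=y^B$ in (10) gives $\|y^B\|\le\sqrt d$.

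Jensen's inequality gives $\sum_B\pi_Be^{\langle v,x^B\rangle}\le e^{\|v\|^2/2}$ and $\sum_B\pi_B\|x^B\|^2\le n$. The sets with $\|x^B\|\le2\sqrt n$ therefore have total mass at least $\frac14$. Draw $B$ from these sets with probability proportional to $\pi_B$, and output $(a^B,x^B,y^B)$. ∎

**Proof of Theorem 2:** The upper bound is Theorem 1(a). For the lower bound, apply Lemma 1 to $\mathcal A^2$. Let $e$ be independent and uniform on $\{\pm d^{-1/2}\}^d$, and let $c_0$ be a small absolute constant. Consider two scenarios.

1. The mean is $0$, and benign source $i$ reports $c_0(x_i+y_i)e/s_i$.
2. The mean is $c_0\theta e$, and benign sources report it without noise.

We check Assumption 1 for the first scenario. For a unit vector $v$, the variable $\langle u,x+y\rangle\langle e,v\rangle$ is symmetric. Its absolute value is at most $|\langle u,x\rangle|+\|u\|\sqrt d\,|\langle e,v\rangle|$. Both terms have sub-Gaussian norm $O(\|u\|)$, so the assumption holds for small $c_0$.

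The two lists of reports differ only on $\operatorname{supp}(a)=A\cup A'$, where $A,A'\in\mathcal A$. Take the list that follows the second scenario on $A$ and the first elsewhere. It arises from the first scenario by corrupting $A$, and from the second by corrupting $A'$. The two expected errors of any rule thus sum to at least $c_0\theta$. Let $\theta\uparrow\Phi(\mathcal A^2)/3$. ∎

### C. Proof of Theorem 3

We use the notation of Section V. In Lemmas 2 and 3, $T$ is a fixed set with $\|z_T\|\ge3\sqrt d/\eta$. The properties (3) survive restriction to $T$, so in the proofs of these two lemmas we drop the subscript $T$.

**Lemma 2.** *If $a'$ is an independent copy of $a$, then*

$$
\mathbb E\exp\big(2\tau\langle a_T-z_T,\,a'_T-z_T\rangle\big)\le\exp\big(16\eta\tau\|z_T\|^2\big).
$$

*Proof.* Let $Q$ be a reweighting of the law of $(a,x,y)$, and let $\mathrm{KL}(Q)$ be its divergence from that law. The Gibbs variational inequality and (3) give

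$$
\langle v,\mathbb E_Qx\rangle\le\mathrm{KL}(Q)+\log4+\|v\|^2/2.
$$

Taking $v=\mathbb E_Qx$ yields $\|\mathbb E_Qx\|^2\le2\mathrm{KL}(Q)+3$. Since $\sqrt d+\sqrt3\le3\sqrt d\le\eta\|z\|$,

$$
\|\mathbb E_Qa-z\|\le\eta\|z\|+\sqrt{2\mathrm{KL}(Q)}. \tag{11}
$$

Using $(r_1+r_2)^2\le(1+\eta)r_1^2+(1+1/\eta)r_2^2$ and $\eta\le1/128$, we get

$$
\|\mathbb E_Qa\|^2\le(1+4\eta)\|z\|^2+\frac4\eta\,\mathrm{KL}(Q). \tag{12}
$$

By (11), $\|\mathbb Ea\|\ge(1-\eta)\|z\|$. By (3), $\|a\|\le\|z\|+\sqrt d+2\sqrt n\le(1+\eta)\sqrt n\|z\|$. Hence

$$
\|a\|^2\le2n\|\mathbb Ea\|^2\quad\text{surely}. \tag{13}
$$

Next we bound the moments $m_q=\mathbb E\langle a,a'\rangle^q$. For $I=(i_1,\dots,i_q)\in T^q$, write $a_I=a_{i_1}\cdots a_{i_q}$. Expanding the powers gives

$$
m_q=\sum_I(\mathbb Ea_I)^2,\qquad m_{q+1}=\sum_I\|\mathbb E[a_Ia]\|^2.
$$

Because $a\ge0$, a tuple with $\mathbb Ea_I=0$ contributes to neither sum. For every other tuple, $a_I/\mathbb Ea_I$ is the density of a reweighting $Q_I$. With the probability weights $\omega_I=(\mathbb Ea_I)^2/m_q$, we have

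$$
\frac{m_{q+1}}{m_q}=\sum_I\omega_I\|\mathbb E_{Q_I}a\|^2. \tag{14}
$$

Two applications of Jensen's inequality give

$$
\sum_I\omega_I\mathrm{KL}(Q_I)\le\sum_I\omega_I\log\frac{\mathbb Ea_I^2}{(\mathbb Ea_I)^2}\le\log\frac{\mathbb E\|a\|^{2q}}{m_q}\le q\Lambda. \tag{15}
$$

The last step uses (13) and $m_q\ge m_1^q=\|\mathbb Ea\|^{2q}$.

Put $\beta=4\Lambda/\eta$. Combining (12), (14), and (15) gives

$$
m_{q+1}\le\big((1+4\eta)\|z\|^2+\beta q\big)\,m_q.
$$

Since $4\tau\beta=\eta$, the binomial series yields

$$
\mathbb Ee^{4\tau\langle a,a'\rangle}=\sum_{q\ge0}\frac{(4\tau)^qm_q}{q!}\le(1-\eta)^{-(1+4\eta)\|z\|^2/\beta}\le e^{4\tau(1+6\eta)\|z\|^2}. \tag{16}
$$

It remains to center this bound. As $4\tau\le\eta$, Jensen's inequality and (3) give

$$
\mathbb Ee^{4\tau\langle z,z-a\rangle}\le e^{4\tau\sqrt d\|z\|}\big(4e^{\eta^2\|z\|^2/2}\big)^{4\tau/\eta}\le e^{4\eta\tau\|z\|^2}. \tag{17}
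$$

Here we used $\sqrt d\le\eta\|z\|/3$ and $\log4\le\eta^2\|z\|^2/6$. Finally,

$$
\langle a-z,a'-z\rangle=\big(\langle a,a'\rangle-\|z\|^2\big)+\big(\langle z,z-a\rangle+\langle z,z-a'\rangle\big).
$$

Apply the Cauchy–Schwarz inequality to the exponentials of the two brackets. By (16), (17), and independence, the expectation in the lemma is at most $e^{12\eta\tau\|z\|^2}e^{4\eta\tau\|z\|^2}$. ∎

**Lemma 3.** *Let $Y(t)=ta_T+W(t)$, with $W$ independent of $a$, and let $b(t)=\mathbb E[a_T\mid Y_{\le t}]$. Let $T'$ be the set of $i\in T$ such that $b_i(t)<z_i/2$ for some $t\le\tau$. Then*

$$
\mathbb E\|z_{T'}\|^2\le\min\{128\eta\|z_T\|^2,\ 36nd\}.
$$

*Proof.* On $[0,2\tau]$, the density of the law of $Y$ with respect to Brownian motion with drift $z$ is

$$
\mathbb E_a\exp\big(\langle a-z,\,Y(2\tau)-2\tau z\rangle-\tau\|a-z\|^2\big).
$$

Its second moment under the reference law is the expectation in Lemma 2. The KL divergence is at most the logarithm of this second moment. By (F3),

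$$
\frac12\int_0^{2\tau}\mathbb E\|b(t)-z\|^2dt\le16\eta\tau\|z\|^2.
$$

The process $b$ is a martingale, so the integrand is nondecreasing. Therefore $\mathbb E\|b(\tau)-z\|^2\le32\eta\|z\|^2$. Also, $\|b(\tau)-z\|^2\le(\sqrt d+2\sqrt n)^2\le9nd$ by (3).

Doob's maximal inequality gives $z_i^2\Pr\{i\in T'\}\le4\,\mathbb E(b_i(\tau)-z_i)^2$. Summing over $i\in T$ completes the proof. ∎

**Lemma 4.** *The vector $G$ in (4) is $\mathcal N(0,I_n)$ and independent of $a^1,\dots,a^k$. There are random vectors $G'\sim\mathcal N(0,I_n)$ and $r$, independent of $G''$, such that*

$$
G+\alpha=G'+\kappa(z-r),\qquad\mathbb E\|r\|^2\le10d/\eta^2.
$$

*Proof.* The process $u$ is bounded and progressively measurable in the filtration of $Y$. The process $W$ is a Brownian motion in the larger filtration that also reveals $a^1,\dots,a^k$ at time zero.

For any $v\in\mathbb R^n$, the variable $\langle v,G\rangle$ is the final value of a continuous martingale with total quadratic variation exactly $\|v\|^2$. The associated complex exponential martingale is bounded. Hence

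$$
\mathbb E\big[e^{\mathrm i\langle v,G\rangle}\mid a^1,\dots,a^k\big]=e^{-\|v\|^2/2}.
$$

This proves the first claim. By (F3), the same argument in the filtration of $Y$ shows that $G'_i=\tau^{-1/2}\int u_i\,d\widehat W_i$ defines a standard Gaussian vector.

Let $\tau_i\le\tau$ be the total active time of source $i$. Since $dW+h\,dt=d\widehat W+b\,dt$, and $b=0$ in the last round,

$$
G_i+\alpha_i=G'_i+\frac1{\sqrt\tau}\int u_ib_i\,dt=G'_i+\frac{z_i\tau_i}{2\sqrt\tau}.
$$

This is the claimed identity with $r_i=z_i(1-\tau_i/\tau)$.

A source outside $T_{k+1}$ had $b_i\ge z_i/2$ throughout some round, so its active time is $\tau$. Thus $\|r\|\le\|z_{T_{k+1}}\|$.

Let $U_\ell=\|z_{T_\ell}\|^2$ if this is at least $9d/\eta^2$, and $U_\ell=0$ otherwise. The set $T_\ell$ is determined before round $\ell$, and $a^\ell$ is independent of the earlier rounds. Applying Lemma 3 conditionally on those rounds gives $\mathbb EU_2\le36nd$ and $\mathbb EU_{\ell+1}\le128\eta\,\mathbb EU_\ell$ for $\ell\le k$. Since $(128\eta)^{k+1}=1/n$,

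$$
\mathbb EU_{k+1}\le36nd\,(128\eta)^{k-1}=\frac{36d}{(128\eta)^2}\le\frac d{\eta^2}.
$$

The bound follows from $\|r\|^2\le U_{k+1}+9d/\eta^2$. ∎

**Proof of Theorem 3:** Fix $e$. The clean vector $V$ is $\mathcal N(\kappa z/\sqrt2,I_n)$ and independent of $a^1,\dots,a^k$. By Lemma 4, so is the left side of (5). The attacker's conditional sampling therefore reproduces the joint law of the construction. The attack changes only a set in $\mathcal A^k$, and it turns $V$ into

$$
V-\frac\alpha{\sqrt2}=\frac{-G'+(G''+\kappa r)}{\sqrt2}.
$$

Here $G'$ is standard Gaussian, and $G''$ is independent of $(G',r)$. By the chain rule and convexity, the divergence of $(G',G''+\kappa r)$ from $\mathcal N(0,I_{2n})$ is at most

$$
\frac{\kappa^2}2\,\mathbb E\|r\|^2\le\frac{10d}{128\Lambda}\le\frac d8.
$$

By data processing, the same bound holds for the divergence of the poisoned $V$ from $\mathcal N(0,I_n)$.

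The rest of the data consists of the components of the local means orthogonal to $e$, and the deviations of the examples from their local means. These are untouched, independent of the poisoned $V$, and distributed as they are when $\mu=0$. So for every $e$, the entire poisoned data have divergence at most $d/8$ from clean data with mean zero.

Now draw $e$ uniformly. Its mutual information with the poisoned data is at most $d/8$. Let $\hat\mu$ be any estimate, and let $\varepsilon_j$ be the probability that its $j$th coordinate has the wrong sign, with zero counted as positive. The signs of $e$ are independent, so the inequalities of Fano and Pinsker give

$$
\sum_j2\big(\tfrac12-\varepsilon_j\big)^2\le\frac d8.
$$

The expected fraction of wrong signs is therefore at least $\frac14$. A fraction $\phi$ of wrong signs forces $\|\hat\mu-\mu\|\ge\vartheta\sqrt\phi\ge\vartheta\phi$. Hence

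$$
R_{\rm iid}(\mathcal A^k)\ge\frac\vartheta4=\frac{\theta\eta}{4\sqrt{128\Lambda}}.
$$

Letting $\theta\uparrow\Phi(\mathcal A)/3$ proves the first statement. Applying it to $\mathcal A^2$, together with Theorem 2, proves the second. ∎

### D. Proof of Theorem 4

**First inequality:** Assume $\Psi<\infty$. Let $\lambda$ solve (6), and put $\beta=\max_j\|p_{S_j}\|/\rho_j$. Each $B\in\mathcal A^2$ lies in a union $U$ of groups of total price at most $2$, and $\lambda(U)\le\frac12$. Use the row $p^B=p_{U^c}/(1-\lambda(U))$. By (7), the value of this table is at most

$$
2\sqrt d\,\|p\|+2\,\mathbb E\max_U|\langle p_U,\xi\rangle|.
$$

List the groups of $U$ by decreasing price $\rho_{(1)}\ge\rho_{(2)}\ge\cdots$, padded with empty groups of price zero. Let $U_j$ be the union of the first $2^j-1$ groups. For $j\ge0$, the increment $J=U_{j+1}\setminus U_j$ has at most $(M+1)^{2^{j+1}}$ possible values. It satisfies $\|p_J\|\le2^{j/2}\beta\rho_{(2^j)}$.

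A Gaussian union bound gives a random variable $\Gamma$ with $\mathbb E\Gamma\le C$ such that, for all $j$ and all possible increments,

$$
|\langle p_J,\xi\rangle|\le\Gamma\,\|p_J\|\sqrt{2^j\log(2M)}.
$$

Since $\sum_j2^j\rho_{(2^j)}\le2\sum_l\rho_{(l)}\le4$, summing the increments gives $|\langle p_U,\xi\rangle|\le4\Gamma\beta\sqrt{\log(2M)}$. This proves the first inequality.

**Second inequality:** Let $K_0=C_0\log(2n)$ for a large absolute constant $C_0$, and let $K=\lceil16K_0\rceil+1$. Assume $\Phi=\Phi(\mathcal A^K)$ is finite, and fix an optimal table $(p^B)$. Let $\mathcal P$ be the compact convex set of probability vectors with $\sqrt d\|p\|\le2\Phi$. By (8), it contains every row of the table.

It suffices to find $\lambda\in\mathcal P$ with $4\lambda(S_j)+\|p_{S_j}\|/\Phi\le\rho_j$ for all $j$. By the minimax theorem, it is enough to find, for each probability vector $q$ on $[M]$, some $\lambda\in\mathcal P$ with

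$$
\sum_j\nu_j\big(4\lambda(S_j)+\|p_{S_j}\|/\Phi\big)\le K_0,\qquad\text{where }\nu_j=K_0q_j/\rho_j. \tag{18}
$$

Draw independent counts $X_j\sim\mathrm{Poisson}(\nu_j)$, and let $U$ be the union of the groups with $X_j>0$. Call source $i$ *light* if $\sum_{j:i\in S_j}\nu_j\le\log(8n)$. Let $\mathcal E$ be the event that $U$ contains all sources that are not light and that $\sum_jX_j\rho_j\le8K_0$. A union bound and Markov's inequality give $\Pr(\mathcal E)\ge\frac34$.

On $\mathcal E$, greedy packing splits the drawn groups into at most $K$ collections of price at most $1$, so $U\in\mathcal A^K$. Define $p=\mathbb E[p^U\mid\mathcal E]$. The corresponding $\lambda$ lies in $\mathcal P$ and is supported on light sources. Hence $\sum_j\nu_j\lambda(S_j)\le\log(8n)$.

Let $v_j=p_{S_j}/\|p_{S_j}\|$, with $v_j=0$ if $p_{S_j}=0$. Since $p^U$ vanishes on $U$, we have $X_j\langle p^U,v_j\rangle=0$ on $\mathcal E$. For an independent copy $X'$ of the counts, Jensen's inequality gives

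$$
\Pr(\mathcal E)\sum_j\nu_j\|p_{S_j}\|=\mathbb E\Big[1_{\mathcal E}\Big\langle p^U,\sum_j(\nu_j-X_j)v_j\Big\rangle\Big]\le\mathbb E\max_B\Big|\Big\langle p^B,\sum_j(X_j'-X_j)v_j\Big\rangle\Big|.
$$

Given $X+X'$, the last sum has independent uniform signs on $X_j+X'_j$ copies of each $v_j$. Replacing these signs by standard Gaussians costs a factor at most $\sqrt{\pi/2}$. The resulting Gaussian vector has covariance

$$
\sum_j(X_j+X_j')v_jv_j^\top\preceq\Delta I,\qquad\Delta=\max_{i\text{ light}}\sum_{j:i\in S_j}(X_j+X'_j).
$$

This holds because $v_j$ has norm at most $1$ and is supported on the light sources of $S_j$. The variable $\Delta$ is a maximum of at most $n$ Poisson variables with means at most $2\log(8n)$, so $\mathbb E\Delta\le C\log(2n)$. By (F1) and (8),

$$
\sum_j\nu_j\|p_{S_j}\|\le C\Phi\sqrt{\log(2n)}.
$$

Thus (18) holds when $C_0$ is large enough. ∎

### E. Proof of Theorem 5

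View the sources as an $H\times H$ grid. Each set in $\mathcal A_t^2$ lies in a box $I\times J$ with $|I|=|J|=2t$, and there are at most $H^{4t}$ such boxes. Use uniform weights outside the box. Then (7) and a Gaussian union bound give

$$
\Phi(\mathcal A_t^2)\le\frac C{\sqrt m}\Big(\frac{\sqrt d}H+\frac{t^{3/2}\sqrt{\log H}}{H^2}\Big).
$$

Theorem 2 turns this into the upper bound.

For the lower bound, consider the rows of an optimal table for $\mathcal A_t$ that belong to $t\times t$ boxes. By convexity, we may average the table over permutations of each team. The row for $I\times J$ is then constant on each of $I\times J^c$, $I^c\times J$, and $I^c\times J^c$. The three values do not depend on the box, and one of them is at least $1/H^2$.

Since $H\ge4t$, the Gilbert–Varshamov bound gives a family $\mathcal I$ of at least $e^{ct}$ subsets of $[H]$ of size $t$, with $|I\setminus I'|\ge t/2$ for distinct members. According to which of the three values is large, use the boxes $I_0\times I$, $I\times I_0$, or $I\times I$, where $I\in\mathcal I$ and $I_0$ is fixed.

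For two distinct boxes $B,B'$ in this collection, at least $t^2/4$ cells of $B'$ have weight at least $1/H^2$ in the row for $B$. They have weight zero in the row for $B'$. So $\|p^B-p^{B'}\|\ge t/(2H^2\sqrt m)$, and (F1) gives

$$
\Phi(\mathcal A_t)\ge\frac{c\,t^{3/2}}{H^2\sqrt m}.
$$

Let $k=\lceil\log n\rceil$. If $t\ge k$, then $\mathcal A_{\lfloor t/k\rfloor}^k\subset\mathcal A_t$, and Theorem 3 yields

$$
R_{\rm iid}(\mathcal A_t)\ge\frac{c\,t^{3/2}}{H^2\sqrt m\,\log^2H}.
$$

The attack-free lower bound $c\sqrt{d/(nm)}$ always holds, and up to a constant it dominates this term when $t<k$. Since $t^{3/2}/H^2=\epsilon^{3/2}/\sqrt H$ and $R_{\rm iid}\le R_{\rm sub}$, the theorem follows. ∎
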